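# Bounds on the number of function evaluations to find equilibria of analytic functions on the product space of unit simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear complementarity problem on an $M$-dimensional product $S$ of unit simplices, for functions that are holomorphic and bounded by one within distance $\delta\le1$ of $S$. No regularity of the solutions is assumed, and only function evaluations are counted. For $M\ge3$ and small $\varepsilon$, a simplicial algorithm based on the V-triangulation reaches accuracy $\varepsilon$ with $O((\delta^{-1}\log(1/\varepsilon))^{M-1})$ evaluations. Every deterministic algorithm needs that many in the worst case, up to a factor depending only on $S$. Randomization saves at most a factor of order $\log(\delta^{-1}\log(1/\varepsilon))$. For $M=2$ the deterministic upper and lower bounds differ by at most a factor of order $\log\log(1/\varepsilon)$. For $M=1$ and fixed $\delta$, the optimal deterministic number is of order $\sqrt{\log(1/\varepsilon)}$.

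*Key words:* Nonlinear complementarity problem, triangulation, vector labelling, analytic function, lower bound.

## 1. Introduction

Let $S$ be the product of the unit simplices $S^{n_1},\dots,S^{n_N}$, with all $n_j\ge1$, and let $M=\sum_jn_j$. Let $z:S\to R^{N+M}$ be continuous with $x_j^Tz_j(x)=0$ for all $x$ and $j$. The nonlinear complementarity problem (NLCP) on $S$ asks for a point at which $z\le0$. The accuracy of a point $x$ is $E(x)=\max_{j,k}z_{j,k}(x)\ge0$.

Doup and Talman [10] proved that their product-ray algorithm reaches a complete simplex of the V-triangulation in finitely many steps. They also bounded the resulting accuracy by the variation of $z$ over a simplex. For a Lipschitz function this calls for a grid size of order $\varepsilon$, and the number of evaluations is then bounded by the number of vertices, which is of order $\varepsilon^{-M}$. Restarts help in practice. Saigal [14] showed that simplicial methods can be made to converge quadratically near a zero with nonsingular Jacobian, but this gives no bound that is uniform over a class of functions.

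For Lipschitz functions the worst case is understood. After the lower bounds of Hirsch, Papadimitriou and Vavasis [12], Chen and Deng [6] showed that the optimal number of evaluations for a fixed point is of order $\varepsilon^{-(M-1)}$. Chen and Teng [7] extended the lower bound to randomized algorithms. Under finite smoothness, Zhou, Sugiyama and Suzuki [15] recently lowered the exponent for stationary points of a real function on a cube. The bound remains a power of $1/\varepsilon$.

Many functions of interest, such as those of $N$-person games, are analytic. Write $D=\log(1/\varepsilon)$ and let $\delta$ be the width of the domain of analyticity. The standard approach replaces $z$ by polynomial interpolants (see for instance [13]), which takes on the order of $(D/\delta)^M$ evaluations. The lower bounds above do not apply, since their instances are modified on small cells and an analytic function admits no such modification. The smooth instances of [2] are not analytic either. We know of no earlier worst-case lower bound of this type for analytic functions.

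We prove the following bounds for functions that are holomorphic and bounded by one within distance $\delta\le1$ of $S$, and for small $\varepsilon$. Factors depending only on $S$ are omitted.

| | evaluations that suffice | needed by deterministic algorithms | needed by randomized algorithms |
|---|---|---|---|
| $M\ge3$ | $(D/\delta)^{M-1}$ | $(D/\delta)^{M-1}$ | $(D/\delta)^{M-1}/\log(D/\delta)$ |
| $M=2$ | $D/\delta+D\log D$ | $D/\delta$ | $(D/\delta)/\log(D/\delta)$ |
| $M=1$ | $\log(1/\delta)+\sqrt D$ | $\sqrt D$ | not treated |

The upper bound combines the paths of [10] with bisection by parity, as in [6], and with interpolation on the cuts. Smoothness is exploited in a related way in [15].

The lower bounds are the main contribution. They rest on a simulation: an exact evaluation of a suitable analytic function can be answered with, on average, a bounded number of evaluations of an arbitrary Lipschitz map. Perturbations vanishing at the earlier evaluation points are a classical device in the theory of local orders of convergence [5, 8]. Here we need one for every point of a grid, each localized, and we count the grid points where this fails by the trace of a projection.

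Section 2 recalls the paths of the product-ray algorithm, and Section 3 gives the new algorithm. Sections 4 and 5 contain the deterministic and the randomized lower bound. Section 6 treats the case $M=1$ and the behaviour on one fixed function.

## 2. The paths of the product-ray algorithm

We identify $x\in S$ with $u=(x_{j,k})_{k\le n_j}$, so that $S$ becomes a polytope $P\subset[0,1]^M$. We write $\|\cdot\|_\infty$ for the maximum norm, in which diameters are measured, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes positive constants depending only on $n_1,\dots,n_N$. Throughout, $0<\delta\le1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant of the same kind.

**Definition 2.1.** The class $\mathcal A(\delta)$ consists of the functions $z$ on $S$ with $x_j^Tz_j(x)=0$ whose components extend holomorphically, with modulus at most one, to
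$$P_\delta=\{w\in\mathbb C^M \mid \|w-u\|_\infty<\delta\text{ for some }u\in P\}.$$
The number $FE(\varepsilon,\delta)$ is the least $K$ such that some deterministic algorithm returns a point with $E(x)\le\varepsilon$ for every $z\in\mathcal A(\delta)$, after evaluating $z$ at no more than $K$ points of $S$. The number $FE^r(\varepsilon,\delta)$ is defined likewise for randomized algorithms that succeed with probability at least $2/3$.

Evaluations are exact, the points may be chosen adaptively, and all other computation is free. Every $z$ that is real analytic on $S$ has a positive multiple in some $\mathcal A(\delta)$. By Cauchy's estimate, each $z\in\mathcal A(\delta)$ has Lipschitz constant $M/\delta$ in the maximum norm.

Take the V-triangulation of [10] with grid size $m^{-1}$ and with the barycenter $v$ of $S$ as starting point. Let $T$ be a set of indices $(j,k)$ containing at least one index for every $j$, and put $t=|T|-N+1$. Let $A(T)$ be the convex hull of $v$ and the face of $S$ on which the coordinates outside $T$ vanish. For proper $T$, the triangulation subdivides $A(T)$ into $t$-simplices. Consecutive vertices of a simplex differ by $m^{-1}$ times a difference of two points of $S$. Hence all simplices have diameter at most $h=M/m$.

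Give each vertex $y$ an arbitrary label $l(y)\in R^{N+M}$. A simplex with vertices $y^i$ is *$T$-complete* if there are $\lambda_i\ge0$ with sum one and numbers $\beta_j$ such that
$$\sum_i\lambda_il_{j,k}(y^i)\le\beta_j\ \text{ for all }(j,k),\qquad\text{with equality for }(j,k)\in T.\tag{2.1}$$
A $T$-complete $(t-1)$-simplex is *complete* if the coordinates outside $T$ vanish on it. Degeneracy is resolved by the usual lexicographic perturbation of the right-hand side.

The following is the structure established in [10, Sections 3 and 4]. The argument there uses no property of the labels.

**Proposition 2.2.** *The $T$-complete $(t-1)$-simplices in $A(T)$, for varying $T$, are the nodes of a finite graph whose edges are the pivot steps. Each edge belongs to a simplex $\sigma$ of which both its ends are faces, and the edges belonging to $\sigma$ are determined by the labels of the vertices of $\sigma$. The starting node $\{v\}$ and the complete simplices have degree one. All other nodes have degree two.*

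The product-ray algorithm follows the path that begins at $\{v\}$. We shall count crossings instead.

**Lemma 2.3.** *Let $U$ be a set of nodes. Modulo two, the number of complete simplices in $U$ equals the number of edges with exactly one end in $U$, plus one if $\{v\}\in U$.*

**Proof.** Add the degrees of the nodes in $U$. □

The next lemma is the accuracy estimate [10, Lemma 3.7], allowing for inexact labels.

**Lemma 2.4.** *Let $x=\sum_i\lambda_iy^i$ come from a solution of (2.1) for a complete simplex. If $\|l(y^i)-z(x)\|_\infty\le\eta$ for all $i$, then $E(x)\le2\eta$.*

**Proof.** Put $\bar z=\sum_i\lambda_il(y^i)$. Completeness gives $\beta_j=x_j^T\bar z_j=x_j^T(\bar z_j-z_j(x))\le\eta$. Hence $z_{j,k}(x)\le\bar z_{j,k}+\eta\le\beta_j+\eta\le2\eta$. □

## 3. The steps of the algorithm on the product space of unit simplices

In this section $M\ge2$. In the coordinates $s_{j,k}=x_{j,1}+\dots+x_{j,k}$, the set $S$ is given by $0\le s_{j,1}\le\dots\le s_{j,n_j}\le1$ for all $j$. It is therefore triangulated by Freudenthal's triangulation [11] with grid size $2^{-i}$. We call these $M$-simplices the *cells* of level $i$.

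A cell of level $i$ has diameter at most $2^{1-i}$. It is the union of $2^M$ cells of level $i+1$, its *children*, and each of its facets is divided into $2^{M-1}$ facets of children. The at most $M!$ cells of level $0$ are regarded as the children of $S$.

**Lemma 3.1.** *Let $F\subset P$ be a $d$-simplex of diameter at most $b\le\delta/2$, and let $p\ge1$. For $z\in\mathcal A(\delta)$, the values at no more than $(p+1)^d$ points of $F$ determine a polynomial that differs from $z$ on $F$, in each component, by at most $(4(M+1)b/\delta)^{p+1}$.*

**Proof.** Interpolate with degree $p$ at the points with barycentric coordinates $\alpha/p$, where $\alpha$ is a nonnegative integer vector with sum $p$. In barycentric coordinates $\lambda$ the Lagrange polynomials are
$$\prod_{a=0}^d\ \prod_{r=0}^{\alpha_a-1}\frac{p\lambda_a-r}{r+1}.$$
On $F$ the sum of their moduli is at most $\sum_\alpha\prod_ap^{\alpha_a}/\alpha_a!=(p(d+1))^p/p!\le(e(M+1))^p$.

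For $u^0,u\in F$, the function $\zeta\mapsto z(u^0+\zeta(u-u^0))$ is holomorphic with components bounded by one for $|\zeta|<\delta/b$. So the Taylor polynomial of degree $p$ at $u^0$ has error at most $2(b/\delta)^{p+1}$ on $F$. Interpolation reproduces this polynomial. Its error is therefore at most $2(1+(e(M+1))^p)(b/\delta)^{p+1}$, which is below the stated bound. □

Assign to every point of $S$ a nested sequence of cells containing it, always taking the first possible child in some fixed order. For a cell $\Delta$, let $U(\Delta)$ be the set of nodes whose barycenter is assigned to $\Delta$. The sets belonging to the children of $\Delta$ partition $U(\Delta)$.

The algorithm is as follows.

*Step 0:* Set $\eta=\varepsilon/8$, $m=\lceil M^2/(\delta\eta)\rceil$, $h=M/m$ and $\Delta=S$. No vertex is labelled yet.

*Step 1:* On every facet of every child of $\Delta$, compute an approximation of $z$ with error at most $\eta$, using Lemma 3.1.

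*Step 2:* For each unlabelled vertex $y$ of the V-triangulation within distance $h$ of one of these facets, choose a point of that facet within distance $h$ of $y$. Let $l(y)$ be the value of the approximation at that point.

*Step 3:* For each child $\Delta'$, count the edges with exactly one end in $U(\Delta')$, and add one if $v$ is assigned to $\Delta'$. Replace $\Delta$ by a child for which the result is odd.

*Step 4:* If $\Delta$ has diameter at most $h$, return any point of $\Delta$. Otherwise go to Step 1.

**Theorem 3.2.** *For every $z\in\mathcal A(\delta)$ the algorithm returns a point with $E(x)\le\varepsilon$. It makes at most $C(D/\delta)^{M-1}$ evaluations if $M\ge3$, and at most $C(D/\delta+D\log D)$ if $M=2$.*

**Proof.** Suppose an edge belonging to $\sigma$ has exactly one end in $U(\Delta')$. The segment joining the barycenters of its ends lies in $\sigma$ and meets the boundary of $\Delta'$. So all vertices of $\sigma$ are labelled after Step 2. The counts in Step 3 can therefore be computed, and they do not depend on the labels of the remaining vertices.

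For the analysis, give the label $z(y)$ to each vertex $y$ that the algorithm never labels. Since $Mh/\delta\le\eta$, all labels satisfy $\|l(y)-z(y)\|_\infty\le2\eta$.

By Lemma 2.3 the total number of complete simplices is odd. If $U(\Delta)$ contains an odd number of them, so does $U(\Delta')$ for some child $\Delta'$. By Lemma 2.3 again, these are exactly the children with an odd result in Step 3. Thus Step 3 can always be carried out, and the final cell contains the barycenter of a complete simplex.

The point $x'$ given by this simplex satisfies $\|l(y^i)-z(x')\|_\infty\le3\eta$, so $E(x')\le6\eta$ by Lemma 2.4. The returned point is within distance $2h$ of $x'$. Its accuracy is therefore at most $8\eta=\varepsilon$.

It remains to count evaluations, which occur only in Step 1. At most $C$ facets are treated at each level. Let $i_0$ be the least integer with $4(M+1)2^{1-i_0}\le\delta$, so that $2^{i_0}$ is of order $1/\delta$.

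On a facet of level $i_0+r$ with $r\ge1$, Lemma 3.1 gives an error of at most $2^{-r(p+1)}$. Hence $p=\lceil r^{-1}\log_2(1/\eta)\rceil$ suffices. A facet of level $i\le i_0$ is split into $2^{(M-1)(i_0+1-i)}$ facets of level $i_0+1$, which are treated separately. The last level is at most $i_0+CD$. The total is at most
$$C\sum_{i=0}^{i_0}\big(2^{i_0-i}D\big)^{M-1}+C\sum_{1\le r\le CD}\Big(\frac Dr+1\Big)^{M-1}.$$
The first sum is $O((D/\delta)^{M-1})$. The second is $O(D^{M-1})$ for $M\ge3$ and $O(D\log D)$ for $M=2$. □

The saving concerns evaluations only. The linear programming work in Step 3 is still polynomial in $1/(\delta\varepsilon)$ for fixed $M$.

## 4. A lower bound for deterministic algorithms

Let $M\ge2$. Fix a cube $B\subset P$ and a number $\rho>0$ such that all points within Euclidean distance $\rho$ of $B$ lie in $P$. A point $u$ is a *$\gamma$-fixed point* of $\Phi:B\to B$ if $|\Phi(u)-u|\le\gamma$.

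**Proposition 4.1** (Chen and Deng [6], Chen and Teng [7]). *There is a constant $\Lambda$ such that, for all small $\gamma$, finding a $\gamma$-fixed point of a $\Lambda$-Lipschitz map $\Phi:B\to B$ requires at least $C^{-1}\gamma^{-(M-1)}$ evaluations of $\Phi$ in the worst case. The same bound holds for the expected number of evaluations of a randomized algorithm that always answers correctly.*

The cited papers prove the bound $\Omega(n^{M-1})$ for finding a zero of a map $\varphi$ from a grid of side $n$ to $\{0,\pm e_1,\dots,\pm e_M\}$ that never points out of the grid and never takes opposite nonzero values at points at maximum-norm distance one. To obtain the form above, let $\bar\varphi$ be the piecewise linear extension on Freudenthal's triangulation, and rescale $u\mapsto u+\bar\varphi(u)$ to $B$. On a simplex without a zero among its vertices, $\bar\varphi$ has $1$-norm equal to one.

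We shall turn any algorithm for $\mathcal A(\delta)$ into an algorithm for this problem. Put $\theta=(2/\pi)^M$ and $A=1920M/\theta^4$. Let $q$ be the largest odd integer for which
$$\alpha\,\frac{\rho\theta^4}{16N}>\varepsilon,\qquad\text{where }\alpha=\frac{e^{-2qM\delta}}{2+4M}.\tag{4.1}$$
Then $q$ is of order $D/\delta$, and it exceeds any given constant if $\varepsilon_0$ is small. Put $\gamma=2(\Lambda+1)\sqrt M\,A/q$.

Let $\Gamma$ be the set of the $q^M$ points of $(2\pi/q)Z^M$ in $(-\pi,\pi)^M$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $(q-1)/2$ in each variable, with inner product $\langle\phi,\psi\rangle=\sum_{c\in\Gamma}\phi(c)\psi(c)$ and norm $\|\cdot\|$. Its reproducing kernel is the Dirichlet kernel
$$\kappa_w(u)=\prod_{a=1}^M\frac{\sin(q(u_a-w_a)/2)}{q\sin((u_a-w_a)/2)}.$$
The functions $\kappa_c$, $c\in\Gamma$, form an orthonormal basis. For all real $u$ and all $\phi\in\mathcal T$,
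$$\phi(u)=\langle\phi,\kappa_u\rangle,\qquad\sum_{c\in\Gamma}\kappa_c(u)^2=1,\qquad|\phi(u)|\le\|\phi\|.\tag{4.2}$$
For $u\in P$ we also have
$$\kappa_c(u)\ge\theta\ \text{ if $c$ is a grid point nearest to }u,\qquad\sum_{\|c-u\|_\infty>A/q}\kappa_c(u)^2\le\frac{60M}A=\frac{\theta^4}{32}.\tag{4.3}$$
The first inequality follows from $|u_a-c_a|\le\pi/q$. For the second, bound the factor of a coordinate with $|u_a-c_a|>A/q$ by $5/(q|u_a-c_a|)$, and sum the other factors by the one-dimensional case of (4.2).

Given $\Phi$, let $\mathrm{pr}$ be the Euclidean projection onto $B$. Define on $R^M$
$$g(u)=\Phi(\mathrm{pr}(u))-u,\qquad\hat g(u)=\frac{g(u)}{\max(|g(u)|,\gamma)}.$$
One evaluation of $\Phi$ gives one value of $\hat g$.

For $f:R^M\to R^M$, with components indexed like $u$, put $G_{j,k}=f_{j,k}(u)$ for $k\le n_j$ and $G_{j,n_j+1}=0$. Define
$$z^f_{j,k}(x)=\alpha\,(G_{j,k}-x_j^TG_j).$$
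Then $x_j^Tz^f_j(x)=0$, and $z^f(x)$ is determined by $x$ and $f(u)$.

**Lemma 4.2.** *Let $f$ be a trigonometric polynomial of degree at most $2q$ in each variable, with $|f|\le2$ on $R^M$. Suppose that at each $u\in P$ we can write*
$$f(u)=\sum_{c\in\Gamma}\omega_c\,\hat g(c)+b,$$
*where $0\le\omega_c\le\kappa_c(u)^2$ for all $c$, $\omega_c\ge\theta^4/4$ for a grid point $c$ nearest to $u$, and $|b|\le\theta^4/32$. Then $z^f\in\mathcal A(\delta)$. If $x$ has accuracy at most $\varepsilon$ for $z^f$, then $\mathrm{pr}(u)$ is a $\gamma$-fixed point of $\Phi$.*

**Proof.** By the maximum principle, applied to one variable at a time, the components of $f$ are bounded by $2e^{2qM\delta}$ on $P_\delta$. The coordinates are bounded by $2$ there. The choice of $\alpha$ then gives $z^f\in\mathcal A(\delta)$.

Suppose $|g(u)|>\gamma$, so that $|\hat g(u)|=1$. The vector $\hat g$ is the projection of $g/\gamma$ onto the unit ball, and $g$ has Lipschitz constant $\Lambda+1$. Hence $\|c-u\|_\infty\le A/q$ implies $|\hat g(c)-\hat g(u)|\le\frac12$, and so $\hat g(c)^T\hat g(u)\ge\frac12$. With (4.3) this yields
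$$f(u)^T\hat g(u)\ge\frac{\theta^4}8-\frac{\theta^4}{32}-\frac{\theta^4}{32}=\frac{\theta^4}{16}.$$
The point $u'=\Phi(\mathrm{pr}(u))+\rho\hat g(u)$ lies in $P$, and $u'-u=(|g(u)|+\rho)\hat g(u)$. For the corresponding $x'\in S$,
$$N\,E(x)\ge\sum_jx_j'^Tz^f_j(x)=\alpha\,(u'-u)^Tf(u)\ge\alpha\rho\,\theta^4/16.$$
By (4.1), $E(x)>\varepsilon$.

Thus $E(x)\le\varepsilon$ implies $|g(u)|\le\gamma$. Since $\mathrm{pr}$ is nonexpansive and fixes $\Phi(\mathrm{pr}(u))$, we get $|\Phi(\mathrm{pr}(u))-\mathrm{pr}(u)|\le|g(u)|\le\gamma$. □

The obvious choice $\omega_c=\kappa_c(u)^2$ would make almost every value of $f$ depend on all values of $\hat g$. We therefore modify the weights so that most of them vanish exactly at the points the algorithm asks for.

**Theorem 4.3.** *For $M\ge2$, $\ FE(\varepsilon,\delta)\ge C^{-1}(D/\delta)^{M-1}$.*

**Proof.** Take a deterministic algorithm that succeeds on $\mathcal A(\delta)$ with at most $K$ evaluations, and let $\Phi$ be given. We run the algorithm for at most $K$ steps and supply the answers ourselves. If it stops earlier, $K$ below denotes the number of steps made.

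Let $u^i$ be its $i$-th point. Let $\Pi_i$ be the orthogonal projection of $\mathcal T$ onto the span of $\kappa_{u^1},\dots,\kappa_{u^i}$, with $\Pi_0=0$. By (4.2), $\kappa_c-\Pi_i\kappa_c$ vanishes at $u^1,\dots,u^i$.

A grid point $c$ becomes *exposed* at the first step $i$ for which $\|\Pi_i\kappa_c\|>\theta/2$. At that step we evaluate $\hat g(c)$ and put $i(c)=i-1$. If $c$ is never exposed, we put $i(c)=K$. Define
$$\psi_c=\kappa_c^2\,\big(\kappa_c-\Pi_{i(c)}\kappa_c\big)^2,\qquad f=\sum_{c\in\Gamma}\psi_c\,\hat g(c).$$
At step $i$ we answer with the value of $z^f$ that corresponds to
$$\sum_{c\text{ exposed at a step}\le i}\psi_c(u^i)\,\hat g(c).$$
All terms of this sum are known at step $i$. Every other $c$ will have $i(c)\ge i$, and hence $\psi_c(u^i)=0$. So the sum equals $f(u^i)$, and the simulated run is the true run on $z^f$.

The function $f$ satisfies the hypotheses of Lemma 4.2 with $\omega_c=\psi_c(u)$ and $b=0$:

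- Its degree is at most $2(q-1)$ in each variable.
- Since $\|\kappa_c-\Pi_{i(c)}\kappa_c\|\le1$, (4.2) gives $0\le\psi_c\le\kappa_c^2$, and so $|f|\le1$.
- Since $\|\Pi_{i(c)}\kappa_c\|\le\theta/2$, (4.2) and (4.3) give $\psi_c(u)\ge\theta^2(\theta/2)^2$ for a grid point $c$ nearest to $u$.

Thus $z^f\in\mathcal A(\delta)$, the algorithm succeeds, and its output gives a $\gamma$-fixed point of $\Phi$.

The norms $\|\Pi_i\kappa_c\|$ are nondecreasing in $i$. Because the $\kappa_c$ form an orthonormal basis,
$$\sum_{c\in\Gamma}\|\Pi_K\kappa_c\|^2=\operatorname{trace}\Pi_K\le K.$$
So at most $4K/\theta^2$ points are exposed, and $\Phi$ is evaluated at most that often. Proposition 4.1 gives $4K/\theta^2\ge C^{-1}\gamma^{-(M-1)}$. Since $1/\gamma$ is of order $D/\delta$, the theorem follows. □

Derivatives do not change the order of this bound. Suppose each evaluation also returns all derivatives up to order $r$. Let $\Pi_i$ project onto the span of the elements of $\mathcal T$ representing these derivatives at $u^1,\dots,u^i$. Its rank is at most $i\binom{M+r}M$, and the same proof gives the bound divided by $\binom{M+r}M$.

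## 5. A lower bound for randomized algorithms

The function in the previous proof depends on the run of the algorithm. Against a randomized algorithm it must be fixed in advance, so we hide the values of $\hat g$ under noise. Simulating a noisy oracle by rare exact queries is an idea that also appears in Ben-David and Blais [1].

**Theorem 5.1.** *For $M\ge2$, $\ FE^r(\varepsilon,\delta)\ge C^{-1}(D/\delta)^{M-1}/\log(D/\delta)$.*

**Proof.** We keep the notation of Section 4. For $c\in\Gamma$, let $\xi_c$ be a uniform random sign and $W_c$ a standard Gaussian element of $\mathcal T^{M+1}$, all independent. Put $Y_c=(1,\hat g(c))\in R^{M+1}$ and
$$H_c=(a_c,b_c)=\xi_c\,\kappa_c\,Y_c+\nu W_c,\qquad f=\sum_{c\in\Gamma}\kappa_c^2\,a_c\,b_c,$$
where $a_c$ is scalar, $b_c$ has $M$ components, and $\nu>0$ is chosen next.

By (4.2), each component of $W_c(u)$ is standard normal. By Bernstein's inequality, the supremum of an element of $\mathcal T$ is at most twice its maximum on a uniform grid of $(Cq)^M$ points. A union bound therefore allows a choice $\nu^{-2}=C\log q$ such that, with probability at least $9/10$,
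$$\nu|W_c(u)|\le\theta^4/100\quad\text{for all $c$ and all real $u$.}$$
In this event $|a_cb_c-\kappa_c^2\hat g(c)|\le3\theta^4/100$ everywhere. By (4.2) and (4.3), Lemma 4.2 then applies with $\omega_c=\kappa_c(u)^4$.

Take a randomized algorithm for $\mathcal A(\delta)$ with at most $K$ evaluations, and cut it off after $K$ steps on other inputs. On $z^f$ it yields a $\gamma$-fixed point of $\Phi$ with probability at least $\frac23\cdot\frac9{10}=\frac35$. We show that this run can be simulated exactly, with at most $K/\nu^2$ evaluations of $\Phi$ in expectation.

Fix the coin tosses of the algorithm. Orthonormalize $\kappa_{u^1},\kappa_{u^2},\dots$ to $\phi_1,\phi_2,\dots$. A step whose kernel depends linearly on the earlier ones can be answered from earlier data, and we omit it. The observations $O_{c,i}=\langle H_c,\phi_i\rangle\in R^{M+1}$ up to step $i$ determine all $H_c(u^i)$, and hence $f(u^i)$.

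Given the signs and the earlier observations, the $O_{c,i}$ are independent normal vectors with means $\xi_c\phi_i(c)Y_c$ and covariance $\nu^2I$. Let $\mathcal N$ be the centered normal law with this covariance. Averaging over the signs, the observations up to step $i$ have density $\prod_cR_{c,i}$ with respect to independent copies of $\mathcal N$, where
$$R_{c,i}=\cosh\Big(\nu^{-2}\sum_{l\le i}\phi_l(c)\,Y_c^TO_{c,l}\Big)\exp\Big(-\frac{|Y_c|^2}{2\nu^2}\sum_{l\le i}\phi_l(c)^2\Big).$$
Integrating $R_{c,i}$ over $O_{c,i}$ with respect to $\mathcal N$ gives $R_{c,i-1}$. Since $|Y_c|^2\le2$,
$$R_{c,i}\ge r_{c,i}:=\exp\Big(-\nu^{-2}\sum_{l\le i}\phi_l(c)^2\Big).$$
The number $r_{c,i}$ is nonincreasing in $i$. It is known once $u^i$ has been named, without any knowledge of $\hat g(c)$.

At step $i$ the simulation does the following, independently for each $c$.

1. If $c$ is not yet exposed, expose it with probability $1-r_{c,i}/r_{c,i-1}$, and in that case evaluate $\hat g(c)$.
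2. If $c$ is still not exposed, draw $O_{c,i}$ from $\mathcal N$.
3. If $c$ is exposed, draw $O_{c,i}$ with density $(R_{c,i}-r_{c,i})/(R_{c,i-1}-r_{c,i})$ with respect to $\mathcal N$.

The last expression is nonnegative and integrates to one. A zero denominator occurs with probability zero.

By induction on $i$, the joint density of the observations and the set $X$ of exposed points is
$$\prod_{c\notin X}r_{c,i}\ \prod_{c\in X}(R_{c,i}-r_{c,i}).$$
Indeed, a point that is exposed after part 1 of step $i$ carries the weight
$$(R_{c,i-1}-r_{c,i-1})+(r_{c,i-1}-r_{c,i})=R_{c,i-1}-r_{c,i},$$
which part 3 turns into $R_{c,i}-r_{c,i}$. Summing over $X$ gives $\prod_cR_{c,i}$, so the simulation is exact.

The expected number of points exposed at step $i$ is at most $\nu^{-2}\sum_c\phi_i(c)^2=\nu^{-2}$. This proves the claim.

Finally, check the output with one more evaluation of $\Phi$, and repeat independently until it is a $\gamma$-fixed point. The resulting algorithm is always correct and makes at most $\frac53(K/\nu^2+1)$ evaluations in expectation. Proposition 4.1 gives $K\ge C^{-1}q^{M-1}/\log q$. □

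## 6. Some variants

We first consider $M=1$. Write $x=(u,1-u)$ and $f=z_1-z_2$, so that $z=((1-u)f,-uf)$.

**Theorem 6.1.** *For $M=1$, $\ C^{-1}\sqrt D\le FE(\varepsilon,\delta)\le C(\log(1/\delta)+\sqrt D)$.*

**Proof.** For the upper bound, note that an end point is a solution if $f(0)\le0$ or $f(1)\ge0$. Otherwise bisect until the interval with a sign change has length at most $\delta/4$, and then make $r$ further bisections.

Interpolate $f$ at the two end points of that interval and the $r$ new midpoints. The $i$-th of these midpoints is within $2^{-i}\delta/4$ of every point of the final interval. By Cauchy's estimate, the interpolation error on the final interval is at most
$$2\delta^{-(r+2)}(\delta/4)^{r+2}\,2^{-r(r+1)/2}\le2^{-r^2/2}.$$
The interpolant has a zero there, at which $E\le|f|\le2^{-r^2/2}$. So $r=O(\sqrt D)$ suffices.

For the lower bound, let $J_0=[\frac14,\frac34]$. When the algorithm names $u^i$, divide $J_{i-1}$ into five equal parts and let $J_i$ be the outer part farther from $u^i$. Then $u^i$ is at distance at least $|J_i|$ from $J_i$.

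Let $w_i$ be the midpoint of $J_i$, and put $H_i(u)=\prod_{l\le i}(u-u^l)^2$ and $m_i=5\cdot27^i\varepsilon$. On $J_i$, the ratio of the maximum of $H_i$ to its minimum is at most $\prod_{l\ge0}(1+5^{-l})^2<13$. Define $f_0(u)=20\varepsilon(w_0-u)$ and
$$f_i(u)=f_{i-1}(u)+\frac{4m_{i-1}}{|J_i|\min_{J_{i-1}}H_{i-1}}\,H_{i-1}(u)\,(w_i-u).$$
We answer with $f_i(u^i)$. Later terms vanish at $u^i$, so the answers are consistent.

By induction, $|f_i|\le m_i$ on $J_i$, while on the rest of $[0,1]$ the function $f_i$ has the sign of $w_i-u$ and modulus at least $5\varepsilon$. Indeed, the added term always has that sign. Its modulus is at least $2m_{i-1}$ on $J_{i-1}\setminus J_i$ and at most $26m_{i-1}$ on $J_i$.

Treat the output after $K$ evaluations as $u^{K+1}$. It lies outside $J_{K+1}$, so its accuracy for $f_{K+1}$ is at least $5\varepsilon/4$. Since $\min_{J_i}H_i\ge\prod_{1\le l\le i}|J_l|^2$, we have $|f_{K+1}|\le\varepsilon\,2^{C(K+1)^2}$ on $P_1$. If $K\le C^{-1}\sqrt D$ with $C$ large, the corresponding $z$ belongs to $\mathcal A(1)\subset\mathcal A(\delta)$, and the algorithm fails on it. □

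In all these lower bounds the hard function depends on $\varepsilon$. This is unavoidable, because on one fixed analytic function far fewer evaluations eventually suffice, even when its solutions are singular or not isolated. The proof uses the principle, known in minimization [9], that models of high enough degree converge superlinearly under a power growth condition.

**Theorem 6.2.** *There is a deterministic algorithm, using no bound on $z$ and no value of $\delta$, that for every $z$ real analytic on $S$ reaches accuracy $\varepsilon$ within $C_z\log\log(1/\varepsilon)$ evaluations for all small $\varepsilon$. Here $C_z$ depends on $z$.*

**Proof.** The algorithm works in stages $p=1,2,\dots$ and stops if it meets an exact solution. Stage $p$ first restarts the product-ray algorithm on finer and finer grids until it has a point $x$ with $E(x)\le\exp(-p^2)$. It then repeats the following step.

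Put $\eta=E(x)$ and $b=\eta^{1/p}$. The set
$$S'=\{x'\in S\mid x'_{j,k}\ge x_{j,k}-b\text{ for all }(j,k)\}$$
is a product of simplices of diameter at most $(M+1)b$. Divide it into at most $M!$ simplices, and interpolate $z$ with degree $3p$ on each. Let $x'$ minimize the largest component of the interpolants, and evaluate $z(x')$. If $E(x')\le\eta^2$, replace $x$ by $x'$ and repeat. Otherwise pass to stage $p+1$.

The function $E$ is continuous and subanalytic on the compact set $S$, and its zero set $Z$ is not empty. Łojasiewicz's inequality [3, Theorem 6.4] gives $\operatorname{dist}(x,Z)\le C_zE(x)^a$ for some $a>0$. Since $\eta\le\exp(-p^2)$, for large $p$ this distance is at most $b$, and so $S'$ contains a solution.

For large $p$, Lemma 3.1 applied to a multiple of $z$ bounds the interpolation error by $C_z^{\,p}\eta^3$. Hence $E(x')\le2C_z^{\,p}\eta^3\le\eta^2$. So either the algorithm stops or some stage never ends. In that stage each repetition squares the accuracy at a fixed cost. □

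Alternating the evaluations of this algorithm with those of Section 3 gives both guarantees, at twice the cost.

In conclusion, the order of $FE(\varepsilon,\delta)$ is determined in both parameters for $M\ge3$, and for fixed $\delta$ when $M=1$. For $M=2$ it is determined when $\delta\le1/\log D$, and otherwise a factor of at most $\log D$ remains open. The logarithmic factor in Theorem 5.1 also remains open. The proofs use exact function values and no computational experiments were made; for the numerical side of root-finding through interpolants we refer to [4, 13].
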